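\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}
\title{Shortest Distinguishing Words for Register Automata over Ordered Data Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Shortest Distinguishing Words for Register Automata}
\institute{}
\maketitle

\begin{abstract}
Two inequivalent states of a deterministic finite automaton with $n$ states are distinguished by a word of length at most $n-2$. We ask what becomes of this bound for deterministic register automata (DRAs) with $n$ states and $k$ registers over an \emph{ordered} data domain, and we answer the question for every infinite linear order. There are exactly three behaviours. The worst-case length is $n\cdot k^{\Theta(1)}$ if the order has finitely many pairs of adjacent elements, $n\cdot 2^{\Theta(k)}$ if it has infinitely many but its finite intervals have bounded size, and $n^{2^{\Theta(k)}}$ otherwise. Thus the rationals and the integers, which have the same minimal DRAs, lie at opposite extremes. Our proof for the rationals also gives polynomial-time algorithms for equivalence, memorability and minimization; the best previous bound for the first two problems was PSPACE. Over the integers these three problems remain polynomial, whereas equivalence of configurations is PSPACE-complete.
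\end{abstract}

\section{Introduction}\label{sec:intro}

Learning, testing and minimizing a deterministic automaton all depend on finding, for two given states, a word that is accepted from exactly one of them. For finite automata with $n$ states, Moore~\cite{Moore} showed that words of length at most $n-2$ suffice. This is why a teacher in Angluin's framework~\cite{Angluin} can always supply short counterexamples.

Register automata~\cite{KF} read words over an infinite domain and keep finitely many of the values in memory. Li, Tang and Yen~\cite{LTY} recently gave a learning algorithm for the \emph{deterministic register automata} (DRAs) of Benedikt, Ley and Puppis~\cite{BLP}, which compare values by their order. They treat $(\Q,<)$ and $(\Z,<)$ together, by observing that a DRA is minimal over one of these domains exactly when it is minimal over the other. They also point out that the correspondence does not cover reachability from a given configuration: once the registers hold $1$ and $2$, no integer can be read between them.

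This leads to the question studied here. \emph{How long can the shortest word that distinguishes two configurations be, and which feature of the order decides the answer?}

\paragraph*{\textbf{Contributions.}}
Let $\ell_D(n,k)$ be the worst-case length for well-typed DRAs with $n$ states and $k$ registers over an infinite linear order $D$. A \emph{jump} of $D$ is a pair of adjacent elements. We prove that, for large $k$ and $n\ge k^3$,
\[
\ell_D(n,k)=
\begin{cases}
n\cdot k^{\Theta(1)} & \text{if $D$ has finitely many jumps,}\\
n\cdot 2^{\Theta(k)} & \text{if $D$ has infinitely many jumps and}\\[-2pt]
 & \text{its finite intervals have bounded size,}\\
n^{2^{\Theta(k)}} & \text{if $D$ has arbitrarily large finite intervals}
\end{cases}
\]
(Theorem~\ref{thm:tri}). The first class contains $\Q$ and $\mathbb R$. The second contains the Cantor set and the lexicographic product $\Q\times\{0,1\}$. The third contains $\Z$, $\mathbb N$ and the finite strings in dictionary order.

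Over $\Q$ the bound is $n(k+1)-2$, and a shortest word can be computed in polynomial time. It follows that language equivalence, memorability and the construction of the canonical DRA take polynomial time over both $\Q$ and $\Z$, as does configuration equivalence over $\Q$ (Theorem~\ref{thm:ptime}). This improves the PSPACE bounds of~\cite{LTY} for equivalence and memorability. Over $\Z$, configuration equivalence and configuration reachability are PSPACE-complete (Theorem~\ref{thm:pspace}).

The main technical step is the upper bound for the third class. We show that whenever one integer configuration is reachable from another, it is reachable in $n^{2^{O(k)}}$ steps, whatever values the two configurations hold. A Rackoff-style induction over the gaps between these values multiplies the exponent by about $k$ at each stage, because a small gap can be subdivided among all the registers. We avoid this loss with a way of cutting loops out of a run that keeps both endpoints fixed and ignores the distances between the current values and the endpoints (Lemma~\ref{lem:cut}).

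\paragraph*{\textbf{Related Work.}}
For identity tests, polynomial-time equivalence is due to Murawski, Ramsay and Tzevelekos~\cite{MRT}. Balachander, Filiot, Gentilini and Tzevelekos~\cite{BFGT} obtain polynomial-time memorability and minimization in that setting. For dense orders, the closest work besides~\cite{LTY} is by Venhoek, Moerman and Rot~\cite{VMR}, who run Moore's algorithm on nominal automata~\cite{BKL} over $(\Q,<)$. Our sorted automata and descriptions follow their representation of nominal sets, and their analysis already bounds the number of refinement rounds by $O(nk)$. Their running time, however, is exponential in $k$. What we add over $\Q$ is a refinement round of polynomial cost, together with the exact bound and matching examples.

For non-dense orders, the decidability proof for configuration reachability in~\cite{LTY} uses a bound on run lengths that grows with the stored values. Bounds independent of the values come from Dickson's lemma. Grohe and Schwandtner~\cite{GS} show that every Datalog program is uniformly bounded on linear orders. Mayr and Totzke~\cite{MT}, building on \v{C}er\={a}ns~\cite{Cerans}, give an Ackermannian bound for backward saturation in gap-order constraint systems. We know of no published tight bound, nor of a classification by the underlying order. PSPACE procedures for reachability in such systems are known~\cite{BP,ST}, so the membership part of Theorem~\ref{thm:pspace} is not new. The classical PSPACE-hardness of emptiness~\cite{DL} does not apply to the present model, where reachability over $\Q$ is a graph search.

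Our bounds for $\Z$ borrow two ideas from vector addition systems. The lower bound uses repeated squaring, after Lipton~\cite{Lipton}. The upper bound compares sorted gaps with a growing sequence of thresholds, as K\"unnemann et al.~\cite{KMSSW} do with counters to improve Rackoff's bound~\cite{Rackoff}; see also~\cite{SS}.

\section{Preliminaries}\label{sec:pre}

An \emph{ordered domain} $D$ is an infinite linear order. Two words $a_1\dots a_m$ and $b_1\dots b_m$, possibly over different domains, have the same \emph{type} if $a_i<a_j\Leftrightarrow b_i<b_j$ for all $i,j$. Suppose that a finite set $Z$ is embedded in two domains, and let $z$ list its elements. Words $w$ and $w'$ over these domains have the same type \emph{over $Z$} if $zw$ and $zw'$ have the same type.

We use the model of~\cite{BLP,LTY}. A \emph{DRA} with $k$ registers has finitely many states, some of them final. Each state $q$ has an arity $k_q\le k$, and the initial state has arity $0$. A \emph{configuration} is a pair $(q,v)$, where $v$ is a word of $k_q$ distinct values. A transition $(p,\tau,E,q)$ applies to $(p,v)$ and a letter $a$ if $va$ has type $\tau$. It leads to $(q,v')$, where $v'$ is $va$ with the positions in $E$ deleted. If $a$ occurs in $v$, the old occurrence must be deleted. There is at most one transition for each pair $(p,\tau)$.

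A DRA is \emph{well-typed} if every state has a fixed type of register word that the transitions respect; we then consider only configurations of these types. It is \emph{complete} if every configuration has a successor on every letter. As an input to an algorithm, a DRA is given by its lists of states and transitions.

\begin{definition}
A word \emph{distinguishes} two configurations if it is accepted from exactly one of them. Two configurations are \emph{equivalent over $D$} if no word over $D$ distinguishes them. We write $\ell_D(n,k)$ for the least $\ell$ such that, in every complete well-typed DRA with at most $n$ states and $k$ registers, any two configurations that are inequivalent over $D$ are distinguished by a word over $D$ of length at most $\ell$.
\end{definition}

From a configuration whose values lie in $Z$, words of the same type over $Z$ take the same transitions. We use this repeatedly to move between domains.

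For upper bounds it is convenient to forget the order in which values were stored. A set $X=\{x_1<\dots<x_j\}$ divides the domain into $2j+1$ \emph{cells}, numbered from left to right: the points $x_i$ and the open intervals around them, which may be empty. The \emph{rank} of $x_i$ is $i$, and $X|S=\{x_i\mid i\in S\}$.

\begin{definition}
A \emph{sorted automaton} has finitely many states $p$ with arities $k_p$, some of them final. For every state $p$ and cell number $c\le 2k_p+1$ it specifies a state $q$ and a set $J$ of $k_q$ ranks. Its configurations are the pairs $(p,X)$ with $|X|=k_p$. On a letter $a$ in cell $c$ of $X$ it moves to $(q,(X\cup\{a\})|J)$. Its \emph{dimension} is the largest arity.
\end{definition}

A complete well-typed DRA is a sorted automaton with the same states, because the type of $v$ and the cell of $a$ determine the type of $va$. An arbitrary DRA, with some given configurations, translates into a sorted automaton in polynomial time. The new states are the pairs of a state and a register type that occur at either end of a transition or in a given configuration. Missing transitions lead to a rejecting sink of arity $0$. Throughout, $k\ge1$.

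\section{DRAs over Dense Ordered Domains}\label{sec:dense}

Fix a sorted automaton over $\Q$ with $n$ states and dimension at most $k$. Write $\gamma\equiv_t\gamma'$ if no word of length at most $t$ distinguishes the configurations $\gamma$ and $\gamma'$. The registers of two configurations can interleave in exponentially many ways, so we will compute $\equiv_t$ without looking at pairs.

\begin{definition}
A \emph{description} assigns to each state $p$ a colour $\kappa(p)$ and a set $S_p\subseteq\{1,\dots,k_p\}$ whose size depends only on $\kappa(p)$. The \emph{profile} of $(p,X)$ is $(\kappa(p),X|S_p)$. The relation \emph{described} is equality of profiles.
\end{definition}

\begin{lemma}\label{lem:round}
Every $\equiv_t$ has a description. From a description of $\equiv_t$, one of $\equiv_{t+1}$ can be computed in $O(nk^2)$ operations.
\end{lemma}
\begin{proof}
For $t=0$, colour the states by finality and let $S_p=\emptyset$. Now suppose that $\equiv_t$ has a description. For a configuration $(p,X)$ and $a\in\Q$, let $(\kappa,Y)$ be the profile of the $a$-successor, and put
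\[
f_{p,X}(a)=(\kappa,\;Y\setminus\{a\}).
\]
The colour $\kappa$ determines $|Y|$, so $a$ and $f_{p,X}(a)$ determine $Y$. Hence $(p,X)\equiv_{t+1}(q,X')$ if and only if $p$ and $q$ agree on finality and $f_{p,X}=f_{q,X'}$.

Because $a$ has been removed, $f=f_{p,X}$ is constant on each cell of $X$, and its values mention only elements of $X$. Let $\supp(f)$ consist of the rationals at which $f$ is not locally constant, together with those mentioned in some value of $f$. This set is determined by the function $f$ alone. It equals $X|S'_p$ for a set $S'_p$ that depends only on $p$.

The function $f$ is constant on each cell of $\supp(f)$. List its values on these $2|S'_p|+1$ cells, replacing every rational by its rank in $\supp(f)$. The list depends only on $p$. Two such functions are equal exactly when they have the same support and the same list. So we obtain a description of $\equiv_{t+1}$ from the sets $S'_p$ by taking as new colour of $p$ its finality and its list.

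The set $S'_p$ and the list are read off the $2k_p+1$ transitions of $p$ in $O(k^2)$ operations. A radix sort renames the colours by numbers at most $n$. \qed
\end{proof}

\begin{theorem}\label{thm:dense}
In a sorted automaton with $n$ states and dimension at most $k$, two configurations that are inequivalent over $\Q$ are distinguished by a word of length at most $n(k+1)-2$. A description of equivalence can be computed in $O(n^2k^3)$ operations.
\end{theorem}
\begin{proof}
Let $(\kappa,S)$ and $(\kappa',S')$ describe $\equiv_t$ and $\equiv_{t+1}$, and recall that $\equiv_{t+1}$ refines $\equiv_t$. If $i\notin S'_p$, moving $x_i$ slightly preserves the $\equiv_{t+1}$-class of $(p,X)$, so $i\notin S_p$. Thus $S_p\subseteq S'_p$. If $\kappa'(p)=\kappa'(q)$, density gives $X,X'$ with $X|S'_p=X'|S'_q$. Then $(p,X)\equiv_{t+1}(q,X')$, and so $\kappa(p)=\kappa(q)$.

Define the weight of a description as the sum of $|S_p|+1$ over one state $p$ of each colour. By the two observations, the weight strictly increases unless ${\equiv_{t+1}}={\equiv_t}$, in which case the sequence is constant from $t$ on. We may assume that both final and non-final states exist. The weight then starts at $2$, and it never exceeds $n(k+1)$. Lemma~\ref{lem:round} gives the running time. \qed
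\end{proof}

The same length bound holds over every dense order without endpoints, as all of them realize the same types over a finite set. It is exact for sorted automata and asymptotically exact for well-typed DRAs; the examples are in App.~\ref{app:dense}.

\begin{proposition}\label{prop:tight}
For all $n\ge2$ and $k\ge1$, the bound $n(k+1)-2$ is attained by a sorted automaton. Moreover, $\ell_D(n,k)\ge(n-k-2)(k-1)$ for every ordered domain $D$, all $k\ge2$ and all $n\ge k+3$.
\end{proposition}

\section{DRAs over Non-Dense Ordered Domains}\label{sec:nondense}

Consider the language $\{a_1a_2a_3\mid a_1<a_3<a_2\}$ from~\cite{LTY}. Over $\Z$, the configuration reached on $1\cdot2$ is equivalent to the rejecting sink, and the one reached on $1\cdot3$ is not. Equivalence therefore depends on more than types. This section determines the effect on word lengths.

\begin{theorem}\label{thm:tri}
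Let $D$ be an ordered domain. For all sufficiently large $k$ and all $n\ge k^3$:
\begin{enumerate}
\item if $D$ has finitely many jumps, then $\ell_D(n,k)=n\cdot k^{\Theta(1)}$;
\item if $D$ has infinitely many jumps and its finite intervals have bounded size, then $\ell_D(n,k)=n\cdot2^{\Theta(k)}$;
\item if $D$ has arbitrarily large finite intervals, then $\ell_D(n,k)=n^{2^{\Theta(k)}}$.
\end{enumerate}
The upper bounds hold for all $n,k\ge2$. The constants in the first two upper bounds depend on $D$.
\end{theorem}

\subsection{Domains with Small Finite Intervals}

Add to $D$ a least element $\bot$ and a greatest element $\top$, which are never read. Given configurations $(p,X)$ and $(q,Y)$, put $Z=X\cup Y\cup\{\bot,\top\}$. Their \emph{rigid part} $C$ consists of $\bot$, $\top$ and the elements of all finite intervals $[z,z']$ with $z,z'$ consecutive in $Z$.

\begin{lemma}\label{lem:rigid}
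Suppose that two configurations of a sorted automaton with $n$ states and dimension at most $k$ are inequivalent over $D$, and that their rigid part has $c$ elements. Then they are distinguished by a word over $D$ of length at most
\[
\Bigl(n\tbinom{k+2c}{k}+1\Bigr)(k+c+1).
\]
\end{lemma}
\begin{proof}
Two consecutive elements of $Z\cup C$ enclose either infinitely many elements of $D$ or none, and in the latter case both belong to $C$. Embed $Z\cup C$ in $\Q$. Call a rational \emph{forbidden} if it is at most $\bot$, at least $\top$, or strictly between two consecutive elements of the latter kind. Words over $D$ realize the same types over $Z\cup C$ as rational words without forbidden letters.

Build a sorted automaton that simulates the given one, keeps $C$ in memory, and enters a rejecting sink on a forbidden letter. Its state records the simulated state and the cell of $C$ in which each simulated register lies. For a given state these cells form a multiset of fixed size at most $k$ chosen from $2c+1$ cells. The new automaton thus has at most $n\binom{k+2c}{k}+1$ states, and its dimension is at most $k+c$. Apply Theorem~\ref{thm:dense} and transfer the word back to $D$. \qed
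\end{proof}

\subsection{Short Runs over the Integers}

Over $\Z$ the rigid part can be arbitrarily large, and a different argument is needed.

\begin{theorem}\label{thm:runs}
Consider a sorted automaton over $\Z$ with $n$ states and dimension at most $k$. If a configuration is reachable from another one, then it is reachable by a word of length at most $\bigl(2n(k+1)^{5k}\bigr)^{3^{k-1}}$.
\end{theorem}

Let $\rho$ be an integer run $(p_0,X_0)\xrightarrow{a_1}\cdots\xrightarrow{a_m}(p_m,X_m)$. Its \emph{constraint graph} $G$ has a vertex for each letter position, and a vertex $(t,i)$ for each time $t$ and rank $i$ in $X_t$. We \emph{link} two vertices by joining them with edges of weight $0$ in both directions. The edges of $G$ are as follows.
\begin{itemize}
\item There is an edge of weight $1$ from $(t,i)$ to $(t,i+1)$.
\item The $t$-th letter is linked to $(t-1,i)$ if their values are equal. Otherwise there is an edge of weight $1$ from the smaller to the larger.
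\item For $t\ge1$, the vertex $(t,i)$ is linked to the vertex from which its value is copied, which is the $t$-th letter or a vertex of time $t-1$.
\end{itemize}
A \emph{solution} labels the vertices with integers so that the label increases along each edge by at least its weight. Solutions are precisely the integer runs with the same transitions as $\rho$. The vertices $(0,i)$ and $(m,i)$ are the \emph{boundary}. We write $u\leadsto v$ if $G$ has a directed walk from $u$ to $v$.

\begin{definition}
For $T\ge1$, the \emph{$T$-signature} of time $t$ in $\rho$ consists of:
\begin{itemize}
\item the state $p_t$;
\item the sequence of numbers $\min(x_{i+1}-x_i,T)$, where $X_t=\{x_1<x_2<\cdots\}$;
\item for each boundary vertex $b$, the sets $\{i\mid b\leadsto(t,i)\}$ and $\{i\mid(t,i)\leadsto b\}$.
\end{itemize}
\end{definition}

The first of these two sets is upward closed and the second is downward closed. For a given state, the third component therefore takes at most $(k+1)^{4k}$ values. This number does not depend on $T$.

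\begin{lemma}\label{lem:cut}
Let $0\le s_1<t_1\le s_2<\dots\le s_h<t_h\le m$, where $s_j$ and $t_j$ have the same $T$-signature for every $j$. Delete from $\rho$ the steps between $s_j$ and $t_j$ for all $j$, and suppose that $m'$ steps remain. If $m'+k\le T$, then there is an integer run of length $m'$ from $(p_0,X_0)$ to $(p_m,X_m)$.
\end{lemma}

The proof is in App.~\ref{app:cut}. Boundary values at distance at least $T$ leave enough space for the shortened run. Between closer boundary values, a deleted loop translates the relevant registers rigidly, and the direction of the translation is such that deleting it never costs space.

\begin{proof}[of Theorem~\ref{thm:runs}]
Put $N=n(k+1)^{5k}$, and define
\[
T_0=1,\qquad A_r=N\,T_1\cdots T_r,\qquad T_{r+1}=2A_rT_r .
\]
Let $g_1\le\dots\le g_d$ be the differences between consecutive values of a configuration, in sorted order. Its \emph{level} is the largest $r\le d$ such that $g_j<T_j$ for all $1\le j\le r$. Every level is less than $k$.

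At level $r$, all differences other than $g_1,\dots,g_r$ are at least $T_{r+1}$. The sequence of differences truncated at $T_{r+1}$ is thus determined by the positions and values of $g_1,\dots,g_r$, which gives at most $k^rT_1\cdots T_r$ possibilities. Hence, in any run, the times of level $r$ have at most $A_r$ different $T_{r+1}$-signatures.

We prove the following by induction on $r\le k$: \emph{if all inner configurations of a run have level less than $r$, then its endpoints are joined by a run of length at most $T_r$.} For $r=0$ there are no inner configurations, so the length is at most $1$.

Suppose that all inner configurations have level at most $r$, and call those of level exactly $r$ \emph{checkpoints}. They divide the run into segments. By induction, replace each segment by a run of length at most $T_r$ with the same endpoints. If there are no checkpoints, we are done. Otherwise let $\rho$ be the part of the new run from the first checkpoint to the last, and take $T_{r+1}$-signatures in $\rho$.

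Start at the first checkpoint and skip to the last checkpoint with the same signature. Keep the next segment of $\rho$, if there is one, and repeat from its end. No signature is treated twice, so at most $A_r-1$ segments are kept. Their total length $m'$ satisfies $m'+k\le A_rT_r+k\le T_{r+1}$. By Lemma~\ref{lem:cut}, we may replace $\rho$ by a run of length $m'$. With the two outer segments, the length is at most $(A_r+1)T_r\le T_{r+1}$. This completes the induction.

The case $r=k$ applies to every run. Finally, $T_r=(2N)^{e_r}$ with $e_0=0$, $e_1=1$ and $e_{r+1}=3e_r-e_{r-1}$, so $e_k\le3^{k-1}$. \qed
\end{proof}

\begin{corollary}\label{cor:all}
Let $D$ be any ordered domain. In a sorted automaton with $n\ge2$ states and dimension at most $k$, two configurations that are inequivalent over $D$ are distinguished by a word over $D$ of length $n^{2^{O(k)}}$.
\end{corollary}
\begin{proof}
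Let $w$ distinguish $(p,X)$ and $(q,Y)$, and let $Z=X\cup Y\cup\{\bot,\top\}$. Form a product automaton that stores $\bot$, $\top$ and the registers of both runs. Its state records the two states and, for each inner register, which of the runs hold it. It enters a rejecting sink on letters that are not strictly between $\bot$ and $\top$, and it accepts when exactly one run does. It has at most $n^23^{2k+1}$ states and dimension at most $2k+2$. Let $B=n^{2^{O(k)}}$ be its bound from Theorem~\ref{thm:runs}, and let $H=\max(B,|w|)$.

Embed $Z$ in $\Z$ so that consecutive elements that enclose $e\in\mathbb N\cup\{\infty\}$ elements of $D$ enclose $\min(e,H)$ integers. Up to length $H$, words over $D$ realize the same types over $Z$ as integer words with letters between $\bot$ and $\top$. So the product reaches a final configuration over $\Z$. It does so within $B$ steps, and the corresponding word transfers back to $D$. \qed
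\end{proof}

\subsection{Lower Bounds}

The state of a well-typed DRA determines the type of its register word, so any further information has to be kept in the distances between the values. A single jump stores one bit. Keep its two ends and one more value, placed either below or above them. The input reveals the side by supplying a letter in the gap that is not the jump.

\begin{proposition}\label{prop:exp}
If $D$ has infinitely many jumps, then $\ell_D(n,k)\ge n\cdot2^{\Omega(k)}$ for large $k$ and $n\ge k^3$.
\end{proposition}

A finite interval stores a counter, as the position of a register inside it. A DRA cannot check directly that this register advances by only one place. It can instead require the input to list all the other free places of the interval, provided that a smaller gadget counts them. Two such counters then count to the square of the size of the interval.

\begin{proposition}\label{prop:dexp}
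If $D$ has arbitrarily large finite intervals, then $\ell_D(n,k)\ge n^{2^{\Omega(k)}}$ for large $k$ and $n\ge k^3$.
\end{proposition}

Both constructions are given in App.~\ref{app:lower}. In each, the two configurations are reached from the initial one by words of length at most $k$.

\begin{proof}[of Theorem~\ref{thm:tri}]
The lower bounds are Propositions~\ref{prop:tight}, \ref{prop:exp} and~\ref{prop:dexp}, and the third upper bound is Corollary~\ref{cor:all}. For the other two we use Lemma~\ref{lem:rigid}.

Every element of a rigid part other than $\bot$ and $\top$ is an end of a jump of $D\cup\{\bot,\top\}$. In the first case $c$ is therefore bounded by a constant, and $\binom{k+2c}{k}\le(k+1)^{2c}$. In the second case, the rigid part consists of $\bot$, $\top$ and at most $2k+1$ intervals of bounded size. So $c=O(k)$ and $\binom{k+2c}{k}\le2^{k+2c}=2^{O(k)}$. \qed
\end{proof}

\section{Complexity of Decision Problems}\label{sec:complexity}

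We recall three notions from~\cite{BLP,LTY} for the language $L$ of a DRA over $\Q$.
\begin{itemize}
\item A value $a$ in a word $u$ is \emph{memorable} if replacing its occurrences by a fresh value, without changing the type of $u$, changes the residual $\{w\mid uw\in L\}$. The word $mem_L(u)$ lists the memorable values in order of last occurrence.
\item We have $u\cong_Lu'$ if $mem_L(u)$ and $mem_L(u')$ have the same type, and $ux\in L\Leftrightarrow u'y\in L$ whenever $mem_L(u)x$ and $mem_L(u')y$ have the same type.
\item The \emph{canonical DRA} has the classes of $\cong_L$ as states and is in the configuration $([u],mem_L(u))$ after reading $u$. It is the minimal well-typed DRA for $L$.
\end{itemize}
The corresponding notions over $\Z$ in~\cite[Sect.~3]{LTY} are defined through types and agree with those over $\Q$. The proofs for this section are in App.~\ref{app:complexity}.

\begin{theorem}\label{thm:ptime}
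For DRAs over $\Q$ or $\Z$, well-typed or not, language equivalence and memorability are decidable in polynomial time, and the canonical DRA is computable in polynomial time. Over $\Q$, configuration equivalence is also decidable in polynomial time. For both equivalence problems, a shortest distinguishing word is computable in polynomial time.
\end{theorem}

In particular, a teacher who holds the target as a DRA can answer every query of the learner of~\cite{LTY} in polynomial time. If the target and the hypothesis are complete and well-typed, with $n$ and $n'$ states and at most $k$ registers, then the counterexamples are shorter than $(n+n')(k+1)$.

The \emph{configuration reachability problem} asks whether a given state can be reached from a given configuration. Integers are written in binary.

\begin{theorem}\label{thm:pspace}
For DRAs over $\Z$, configuration equivalence and configuration reachability are PSPACE-complete. Hardness holds for well-typed DRAs and values of magnitude $O(k)$. For each fixed $k$, both problems are decidable in polynomial time.
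\end{theorem}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have classified all ordered domains by the length of the words needed to distinguish configurations of DRAs. Two features of the order matter: whether it has infinitely many jumps, and whether its finite intervals are bounded in size. The classification also shows how much is gained by rescaling words, as the integer learner of~\cite{LTY} does. If the stored integers are at least $n(k+1)$ apart, Theorem~\ref{thm:dense} applies unchanged. If they have to stay where they are, a distinguishing word may need doubly exponential length.

Two questions remain. We have not determined the constant in the exponent $2^{\Theta(k)}$. We also do not know whether equivalence over $\Q$ is in NL, as it is for finite automata, or is P-complete.

\appendix

\section{Missing Proofs of Section~\ref{sec:dense}}\label{app:dense}

\begin{proof}[of Proposition~\ref{prop:tight}]
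\emph{Sorted automata.} Take states $0,\dots,n-1$ of arity $k$, of which only $n-1$ is final. A state $j<n-1$ ignores the letter and moves to $j+1$. In state $n-1$, a letter $a<x_1$ leads to state $1$ with the registers unchanged. Any other letter $a$ replaces the greatest $x_i\le a$ and leads to state $0$.

Start in state $0$ with two register sets that differ only at rank $k$. While the two runs are in the same state, let $i$ be the least rank at which they differ. If they cease to differ, they can no longer be distinguished. While $i\ge2$, the runs move to the same state, and the registers change only on entering state $0$. The new value of rank $j$ depends only on $a$, $x_j$ and $x_{j+1}$, so such a step lowers $i$ by at most one. The letter $\min(x_i,x_i')$ lowers it by exactly one.

The runs can separate only when $i=1$, by moving from $n-1$ to the states $0$ and $1$, and the letter $\min(x_1,x_1')$ achieves this. By then one run has entered state $0$ at least $k$ times, which takes at least $nk$ letters. After another $n-2$ letters, and no sooner, exactly one run is in the final state. The shortest distinguishing word thus has length $n(k+1)-2$.

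\emph{Well-typed DRAs.} Let $s=n-k-2$. The first $k$ states load an increasing word $x_1\dots x_k$ and lead to state $0$ of a cycle $0,\dots,s-1$. A state $j<s-1$ reads $x_k$ and moves to $j+1$. State $s-1$ enters an accepting sink on $x_1$. On a letter $a>x_k$, it deletes $x_1$, appends $a$ and returns to $0$. All other letters lead to a rejecting sink. Register words are always increasing, so the DRA is well-typed, and it has $n$ states.

Take two configurations over $\Q$ in state $0$ that differ only at rank $k-1$. The next state depends only on comparisons with the ranks $1$ and $k$, and each round moves the difference down by one rank. The runs can therefore be separated at the end of round $k-1$, and not earlier. This takes $s(k-1)$ letters.

Finally, embed the values of the two configurations and of a shortest distinguishing word in $D$. The configurations remain inequivalent. No shorter word distinguishes them over $D$, since every type over a finite set is realized in $\Q$. \qed
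\end{proof}

\section{Missing Proofs of Section~\ref{sec:nondense}}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

We may assume $h\ge1$. Let $\val$ be the solution of $G$ given by $\rho$. Let $G'$ consist of the parts of $G$ that belong to the time intervals $[0,s_1],[t_1,s_2],\dots,[t_h,m]$, together with links between $(s_j,i)$ and $(t_j,i)$ for all $i,j$. We call the links for a given $j$ the $j$-th \emph{seam}. The states at $s_j$ and $t_j$ agree, so the solutions of $G'$ are the integer runs along the remaining $m'$ transitions. We need a solution that agrees with $\val$ on the boundary.

The remaining transitions can be executed over $\Q$, using at most $k+m'$ values. Along a walk of $G'$ these values never decrease, and they increase on each edge of weight $1$. Hence every walk of $G'$ has weight less than $k+m'\le T$.

\medskip\noindent\emph{Claim. A walk of $G'$ from a boundary vertex $b$ to a boundary vertex $b'$ has weight at most $\delta=\val(b')-\val(b)$.}\medskip

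Let $W=\{v\mid b\leadsto v\leadsto b'\}$, where $\leadsto$ refers to $G$. The two ends of a seam link are reachable in $G$ from the same boundary vertices, and they reach the same boundary vertices. Induction along the walk, once forwards and once backwards, shows that all its vertices lie in $W$. In particular $b\leadsto b'$ and $\delta\ge0$. Every $v\in W$ satisfies $\val(b)\le\val(v)\le\val(b')$. If $\delta\ge T$ the claim is immediate, so assume $\delta<T$.

By equality of signatures, the set
\[
I_j=\{i\mid(s_j,i)\in W\}=\{i\mid(t_j,i)\in W\}
\]
is well defined. It is an interval of ranks, being the intersection of an upward closed set and a downward closed set. Consecutive values with ranks in $I_j$ differ by at most $\delta<T$, so these differences are the same at $s_j$ and $t_j$. There is thus a number $\Delta_j$ with
\[
\val(t_j,i)-\val(s_j,i)=\Delta_j\qquad\text{for all }i\in I_j .
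\]
If $I_j$ is empty, put $\Delta_j=0$.

Let $\epsilon=1$ if $b$ has time $0$ and $b'$ has time $m$, let $\epsilon=-1$ in the reverse case, and let $\epsilon=0$ otherwise. At each seam, the number of forward crossings of the walk minus the number of backward crossings is $\epsilon$. On every other edge, $\val$ increases by at least the weight. If the walk has weight $w$, summing the changes of $\val$ gives
\[
\delta\ \ge\ w+\sum_j\epsilon\Delta_j .
\]

It remains to show that $\epsilon\Delta_j\ge0$ when $\epsilon\ne0$. In this case the walk crosses the seam, so $I_j$ is non-empty. Its least element $i$ is also the least rank reachable from $b$ in $G$, both at time $s_j$ and at time $t_j$.
\begin{itemize}
\item If $\epsilon=1$, a walk of $G$ from $b$ to $(t_j,i)$ passes through some $(s_j,i')$, and $i'\ge i$. Hence $\val(t_j,i)\ge\val(s_j,i')\ge\val(s_j,i)$, that is, $\Delta_j\ge0$.
\item If $\epsilon=-1$, a walk of $G$ from $b$ to $(s_j,i)$ passes through some $(t_j,i')$, and $i'\ge i$. In the same way, $\Delta_j\le0$.
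\end{itemize}
This proves the claim.

Give each boundary vertex $b$ the base value $\val(b)$. Give all other vertices a common integer base value that is at least $T$ below every boundary value. Label each vertex $v$ of $G'$ with the maximum, over all walks ending in $v$, of the base value of the first vertex plus the weight of the walk. The maximum exists because weights are bounded, and the labelling is a solution. At a boundary vertex, the empty walk gives its value in $\rho$. By the claim and the choice of base values, no other walk gives more. \qed

\subsection{Proofs of Propositions~\ref{prop:exp} and~\ref{prop:dexp}}\label{app:lower}

A \emph{program} acts on $K\ge2$ registers $z_1<\dots<z_K$. It is a finite directed graph with a start node and a halt node, and its size is its number of edges. An edge is unlabelled or carries one of two instructions:
\begin{itemize}
\item $\op{probe}(i)$ chooses an element strictly between $z_i$ and $z_{i+1}$ and discards it;
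\item $\op{move}(i,j)$ chooses such an element, stores it, deletes $z_j$ and renumbers the registers.
\end{itemize}
Both instructions block if there is no such element. Our programs never delete $z_1$ or $z_K$.

\begin{lemma}\label{lem:compile}
For a program of size $s\ge1$ with $K$ registers, one can construct in polynomial time a complete well-typed DRA with $K$ registers, $O(Ks)$ states and a reachable rejecting sink, with the following property. Some word is accepted from the configuration reached on $z_1\dots z_K$ if and only if the program can halt from $z_1<\dots<z_K$. Every such word is at least as long as a shortest halting execution.
\end{lemma}
\begin{proof}
By inserting $O(s)$ unlabelled edges, arrange that every node has either at most one outgoing edge or exactly two unlabelled ones. The DRA first loads an increasing word of length $K$. It has one state for each node, in which the register word is $z_1\dots z_K$. Only the state of the halt node is final.

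To execute an instruction, the DRA reads the chosen element. To take the first or second unlabelled edge, it reads $z_1$ or $z_2$, respectively, and keeps all values. After either kind of step it reads all $K$ stored values in increasing order. Each of them moves to the end of the register word, which thereby becomes increasing again. Every edge has its own $K$ states for this purpose, so the DRA is well-typed. All other letters lead to the sink. \qed
\end{proof}

For each program fragment below we check two things. Every execution that gets through the fragment has the stated effect. Also, if the operation is enabled and certain \emph{standard} choices have been made so far, then the standard choices get through it.

\paragraph*{\textbf{Bits.}}
Reserve six elements $d<e<a<b<e'<d'$ such that $(a,b)$ is a jump. Different bits use disjoint ranges, strictly between $z_1$ and $z_K$. If $D$ has infinitely many jumps, any finite number of bits can be placed in this way.

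A bit occupies three consecutive registers $y_1<y_2<y_3$. Its value is $0$ if $(y_2,y_3)=(a,b)$, and $1$ if $(y_1,y_2)=(a,b)$. The operation $\op{set}$ probes between $y_1$ and $y_2$, and then stores an element from the gap just above $y_3$ while deleting $y_1$. It blocks on $1$ and turns $0$ into $1$. Its mirror image $\op{clear}$ blocks on $0$ and turns $1$ into $0$. The standard choices are $d$ or $d'$ for the third register, and $e$ or $e'$ for the probes.

\begin{proof}[of Proposition~\ref{prop:exp}]
Use $h=\lfloor(k-2)/3\rfloor$ bits, all initially $0$, and nodes $v_1,\dots,v_{h+1}$. From $v_i$ with $i\le h$, the program may clear bit $i$ and go to $v_{i+1}$. Alternatively, it may set bit $i$ and return to $v_1$ through a common path of $s$ unlabelled edges. It starts at $v_1$ and halts at $v_{h+1}$.

This is a binary counter. It can halt, but only after $2^h-1$ passes through the common path. The DRA of Lemma~\ref{lem:compile} has $O(k(k+s))$ states, so for $n\ge k^3$ we can take $s=\Theta(n/k)$. Distinguishing its start configuration from the sink needs at least $s(2^h-1)=n\cdot2^{\Omega(k)}$ letters. \qed
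\end{proof}

\paragraph*{\textbf{Procedures.}}
Non-recursive procedures cost one bit, initially $0$, for each call site. A call sets its bit and enters the procedure. To return, the procedure chooses one of its call sites, clears that bit and continues there. Exactly one of these bits is $1$, so the return goes to the right place.

\paragraph*{\textbf{Counters.}}
We now work inside a finite interval of $D$, identified with an interval of integers. The \emph{room} of the gap between two consecutive registers is the number of integers strictly inside it. For neighbouring gaps $P$ and $P'$, the \emph{transfer} $P\Rightarrow P'$ moves the register that separates them into $P$. It shifts room from $P$ to $P'$, in any amount from $1$ up to the room of $P$.

A \emph{counter of capacity $N$} occupies six consecutive registers, of which the outer two never move. Its five gaps $A',A,M,B,B'$, from left to right, have total room $N$. Let $\lambda(A)$ be the combined room of $A$ and $A'$, and $\lambda(B)$ that of $B$ and $B'$. The counter has \emph{value} $v$ if $M$ has room $0$ and $\lambda(A)=v$. Its standard form has rooms $(0,v,0,N-v,0)$.

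For a non-empty $S\subseteq\{A,B\}$ and $r\in\{N-1,N\}$, the fragment $\op{test}(S,r)$ performs exactly $r$ transfers, each of the form $P\Rightarrow P'$ with $P\in S$. It then optionally performs $A'\Rightarrow A$, and optionally $B'\Rightarrow B$. We explain below how the $r$ transfers are counted.

The test preserves $\lambda(A)$, $\lambda(B)$ and the room of $M$. It can finish only if $\sum_{P\in S}\lambda(P)\ge r$. Conversely, suppose that this inequality holds and that $A'$ and $B'$ have room $0$. Then the standard choices, which shift one unit at a time and return everything at the end, get through the test and restore all rooms. Define
\begin{align*}
\op{inc}:&\quad B\Rightarrow M;\ \ \op{test}(\{A,B\},N-1);\ \ M\Rightarrow A,\\
\op{zero}:&\quad \text{optionally }A\Rightarrow M;\ \ \text{optionally }M\Rightarrow B;\ \ \op{test}(\{B\},N),\\
\op{full}:&\quad \op{test}(\{A\},N).
\end{align*}
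The test in $\op{inc}$ forces the first transfer to shift exactly one unit. So $\op{inc}$ adds one to the value, and it blocks on the value $N$. The operation $\op{zero}$ ends with the value $0$; its standard choices shift all room to $B$. The operation $\op{full}$ preserves the value and is enabled exactly when the value is $N$. Standard choices preserve the standard form.

\begin{proof}[of Proposition~\ref{prop:dexp}]
Let $N_0=s\ge2$ and $N_{i+1}=(N_i+1)^2$. For each $i<h$, take two counters $U_i,V_i$ of capacity $N_i$, initially in standard form with value $0$. Define three procedures:
\begin{align*}
\op{Reset}_{i+1}:&\quad \op{zero}(U_i);\ \op{zero}(V_i),\\
\op{Tick}_{i+1}:&\quad \text{either }\op{inc}(V_i)\text{, or }\bigl(\op{full}(V_i);\ \op{zero}(V_i);\ \op{inc}(U_i)\bigr),\\
\op{Done}_{i+1}:&\quad \op{full}(U_i);\ \op{full}(V_i).
\end{align*}
In tests on $U_0$ and $V_0$, the $r$ transfers are written out. In tests on $U_i$ and $V_i$ with $i\ge1$, they are performed by
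\[
\op{Reset}_i;\ \ (\text{one transfer};\ \op{Tick}_i)^*;\ \ \op{Done}_i,
\]
followed by one further transfer if $r=N_i$. The star denotes any number of repetitions.

We show by induction on $i$ that the tests on $U_i$ and $V_i$ count correctly. This is clear for $i=0$. Suppose that it holds for $i$, and let $u,v$ be the values of $U_i,V_i$. The number $(N_i+1)u+v$ is $0$ after $\op{Reset}_{i+1}$, and each $\op{Tick}_{i+1}$ adds one to it. A tick is enabled exactly when this number is less than $N_{i+1}-1$, and $\op{Done}_{i+1}$ is enabled exactly when it equals $N_{i+1}-1$. Only these three procedures operate on $U_i$ and $V_i$, and they leave counters of higher index untouched. Hence the loop for index $i+1$ can be completed, and every completed execution has exactly $N_{i+1}-1$ repetitions.

The main program is $\op{Reset}_h;\ (\op{Tick}_h)^*;\ \op{Done}_h$. It can halt, and every halting execution has at least $N_h-1\ge s^{2^h}$ steps. There are $O(1)$ tests and call sites for each index, so the program has size $O(s+h)$ and uses $O(h)$ registers. All counters and bits fit in a sufficiently large finite interval of $D$.

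Choose $h=\Theta(k)$ so that at most $k$ registers are used, and let $s=\lfloor\sqrt n\rfloor$. The DRA of Lemma~\ref{lem:compile} has $O(k(\sqrt n+k))$ states, which is at most $n$ for large $k$ and $n\ge k^3$. Its start configuration is inequivalent to the sink, and distinguishing them needs at least $s^{2^h}=n^{2^{\Omega(k)}}$ letters. \qed
\end{proof}

\section{Missing Proofs of Section~\ref{sec:complexity}}\label{app:complexity}

\begin{proof}[of Theorem~\ref{thm:ptime}]
Every word over $\Q$ has the type of a word over $\Z$, so it suffices to work over $\Q$. Translate the DRA into a sorted automaton. Compute descriptions of all $\equiv_t$ until they stabilize, as in Theorem~\ref{thm:dense}, and let $(\kappa,S)$ be the last one.

\emph{Equivalence.} Two configurations are equivalent exactly when their profiles agree. For language equivalence, apply this to the initial configurations in the disjoint union of the two automata. To find a shortest distinguishing word, take the least $t$ for which the two configurations are not related by $\equiv_t$. If $t>0$, try one letter from each cell of the union of their register sets. Some letter gives successors that are not related by $\equiv_{t-1}$, and we continue from them. Only the type of the word constructed so far needs to be stored.

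\emph{Memorability.} Let $u$ lead to $(p,X)$. If a value $a$ of $u$ is replaced without changing the type, the new word leads to the same state, with $a$ replaced in $X$ if it occurs there. The profile changes exactly when $a\in X|S_p$. So $X|S_p$ is the set of memorable values. The register word of the DRA is ordered by last occurrence, and $mem_L(u)$ is its restriction to this set. In particular, the type $\mu(p)$ of $mem_L(u)$ depends only on $p$.

\emph{Minimization.} Let $u$ and $u'$ lead to the states $p$ and $p'$. We claim that $u\cong_Lu'$ if and only if $\mu(p)=\mu(p')$ and $\kappa(p)=\kappa(p')$. Assume $\mu(p)=\mu(p')$. Two rational words of the same type are related by an automorphism of $(\Q,<)$. Hence $u\cong_Lu'$ says that $\sigma(u)$ and $u'$ have the same residual for every automorphism $\sigma$ that maps $mem_L(u)$ to $mem_L(u')$. For each such $\sigma$, the two profiles have the same second component. They are therefore equal exactly when $\kappa(p)=\kappa(p')$.

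The states of the canonical DRA are thus the pairs $(\kappa(p),\mu(p))$ with $p$ reachable. Over $\Q$, a graph search finds these states and a short access word $u$ for each. For one letter $a$ in each cell of $mem_L(u)$, compute the class of $ua$ and the word $mem_L(ua)$. This gives all transitions. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pspace}]
Reachability reduces to inequivalence: make the target state the only final state and compare the given configuration with a rejecting sink.

\emph{Upper bounds.} The size $c$ of the rigid part is at most exponential in the input, and $\binom{k+2c}{k}\le(2c+1)^k$. By Lemma~\ref{lem:rigid}, inequivalent configurations have a distinguishing word whose length is at most some exponential $H$. Its letters below the least stored value or above the greatest can be packed within distance $H$ of these values without changing the type. Such a word can be guessed letter by letter in polynomial space, and Savitch's theorem applies.

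For fixed $k$, the bound $B$ of Corollary~\ref{cor:all} is polynomial. Consider the values of both configurations together, and shrink every gap of room greater than $B$ to room $B$. This preserves the types of words of length at most $B$, and hence the answer. We may then confine all letters to an interval of polynomial size. Only polynomially many pairs of configurations remain to be searched.

\emph{Lower bound.} We reduce from acceptance for linear-bounded deterministic Turing machines with a binary tape. Use one bit of App.~\ref{app:lower} for each tape cell, and one program node for each pair of a machine state and a head position. Reading $0$ and writing $1$ is $\op{set}$, and reading $1$ and writing $0$ is $\op{clear}$. Reading without a change is $\op{set};\op{clear}$ for $0$ and $\op{clear};\op{set}$ for $1$. Accepting machine states lead to the halt node.

The initial registers encode the input word, with six consecutive integers reserved for each bit. The program can halt exactly when the machine accepts. Lemma~\ref{lem:compile} turns it into a well-typed DRA. The machine accepts if and only if the final state of this DRA is reachable from the start configuration, that is, if and only if this configuration is inequivalent to the sink. \qed
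\end{proof}

\end{document}
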